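\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\opt}{opt}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}

\title{The Time to Fill the Board in the Sign-Preservation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign-preservation-with-reuse game determines the minimax exponent of
sequential calibration. On a board of $n$ cells, the pointer can force
$\lceil n/2\rceil$ signs to remain and no more, and Chen \cite{chen}
showed that reaching this number exactly takes about $n^2/8$ rounds.
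We ask how long it takes to come close. Earlier bounds place the answer
between $n^{1.29}$ and $n^2$. We prove that the value of the game after
$n^{2-\eta}$ rounds is $n^{1-\Theta(\eta^3)}$, up to constant factors and
uniformly in $\eta$. For every fixed $\gamma\in(0,1/2)$, the number of
rounds needed to force $\gamma n$ signs is
$n^2\exp(-\Theta(\log^{2/3}n))$. As a consequence, the best space exponent
in a bound $O(n^\alpha t^\beta)$ is $\alpha=1-2\beta+\Theta(\beta^{3/2})$
as $\beta\to0$. The upper bound uses a convex potential built from score
matching. The lower bound uses a random walk that reshapes a multiplicative
cascade as it moves.
\end{abstract}

\section{Introduction}

In sequential calibration, a forecaster announces probabilities for the
bits of an adversarial sequence and wants them to agree with the observed
frequencies \cite{fv}. The optimal error is governed by a combinatorial
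game, introduced by Qiao and Valiant \cite{qv} and extended by Dagan et
al.\ \cite{dagan}. In this \emph{sign-preservation-with-reuse (SPR) game},
a \emph{pointer} repeatedly requests an empty cell of an ordered board.
A \emph{labeler} may erase minuses on its left and pluses on its right,
and must then write a sign in it. Let $\opt(n,t)$ be the number of signs
that the pointer can force to remain on $n$ cells within $t$ rounds.

Dai and Fishelson \cite{df} proved a bound with separate exponents for
space and time,
\[
  \opt(n,t)=O(n^\alpha t^\beta),\qquad
  \alpha\approx0.0083,\quad\beta\approx0.9575 .
\]
Such a bound has content even for $t>n$: this one keeps the board almost
empty for $n^{1.035}$ rounds. It suggests a question about the game
itself. For how long can the labeler keep the board almost empty?

\subsection{Our contributions}

We show that the threshold is quadratic, and we determine the order at
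which the value approaches it.

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all integers $n\ge2$
and $1\le t\le n^2$, writing $t=n^{2-\eta}$,
\[
  c\,n^{1-C\eta^3}\le\opt(n,t)\le C\,n^{1-c\eta^3}.
\]
\end{theorem}

A labeler who writes signs by the parity of the cell allows at most
$\lceil n/2\rceil$ of them to remain \cite{chen}. Every smaller density is
reached on the same time scale.

\begin{theorem}[Filling time]\label{thm:fill}
Fix $\gamma\in(0,1/2)$. As $n\to\infty$, the least $t$ with
$\opt(n,t)\ge\gamma n$ is
\[
  n^2\exp\bigl(-\Theta(\log^{2/3}n)\bigr),
\]
where the implied constants depend only on $\gamma$.
\end{theorem}

\begin{corollary}\label{cor:alpha}
Let $\alpha^*(\beta)$ be the infimum of the $\alpha$ for which
$\opt(n,t)=O(n^\alpha t^\beta)$ over all $n,t\ge1$. Then
$\alpha^*(\beta)=1-2\beta+\Theta(\beta^{3/2})$ as $\beta\downarrow0$.
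\end{corollary}

\paragraph{Related work and approach.}
Dagan et al.\ \cite{dagan} proved the first bound of the form
$\opt(n,n)=O(n^{1-\varepsilon})$. The explicit exponents of \cite{df} were
improved by Chen \cite{chen}, Zou \cite{zou}, and Noarov \cite{noarov}.
Zou and Noarov both showed that SPR determines the minimax calibration
exponent $E$. In Zou's formulation, $E=\max_a(1+b(a))/(2+a)$, where
\[
  b(a):=\lim_{n\to\infty}\log_n\opt(n,\lfloor n^a\rfloor),
\]
and $\opt(n,t)\le2n^{2E-1}t^E$. With Noarov's bound $E\le200/329$, this
gives $b(a)<1$ for $a<1.29$, the widest such range that we know of.
Zou also found the behavior at the lower end of the curve:
$a-b(a)\sim a\log2/\log(1/a)$ as $a\downarrow0$.
Theorem~\ref{thm:main} describes the other end. It shows that $b(a)<1$ for
every $a<2$, and that $1-b(a)=\Theta((2-a)^3)$.

The closest earlier result is \cite[Theorem~16]{chen}. With
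$k=\lceil n/2\rceil-1$, it states that forcing the full $k+1$ signs takes
exactly $k(k+1)/2+1$ rounds. In particular, $b(2)=1$. The lower bound in
that theorem concerns only the last sign, and Theorem~\ref{thm:fill} shows
that it does not persist for $99\%$ of the signs, which can be forced in
$o(n^2)$ rounds.

Our results concern long games, and they do not improve the numerical
bounds on $E$. Our labeler is obtained by minimax, so we make no claim
about its efficiency.

\paragraph{A labeling bound for long games.}
We start from the description of SPR by random sequences
\cite{zou,noarov}. Trading weight between the two signs goes back to the
bias parameter of \cite{dagan,df}, and appears as reciprocal weights in
\cite{noarov}. Our weights are the slopes of two increasing functions,
chosen as a best response to the conditional law of the future. The family
of functions uses Hyv\"arinen's score-matching loss \cite{hyv} at every
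scale. Recovering a log-density by summing such losses over scales is
familiar from diffusion models \cite{song}.

\paragraph{A faster pointer.}
Our pointer performs a nearest-neighbor walk on edges whose masses form a
multiplicative cascade \cite{mandelbrot}. The cascade changes slightly with
every move. This shortens the walk by a factor $1-\Omega(\sigma)$ per
scale, and loses only a factor $1-O(\sigma^3)$ per scale in the number of
signs.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $c,C$ denote
positive absolute constants that may change from line to line, and
$f\lesssim g$ means $f\le Cg$. Notation introduced in
Section~\ref{sec:upper} or Section~\ref{sec:lower} is local to that section.

\subsection{Sign-preservation-with-reuse game}

The board has $n$ ordered cells, initially empty. In each of at most $t$
rounds, the pointer either stops or requests an empty cell $x$. The labeler
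then erases any of the minuses left of $x$ and any of the pluses right of
$x$, and writes a plus or a minus at $x$. The pointer's payoff is the final
number of signs, and $\opt(n,t)$ is the value. The game has perfect
information, so both players have deterministic optimal strategies. The
value is nondecreasing in $n$ and $t$, and it is at least $1$ when
$n,t\ge1$.

\subsection{Random sequences}

For a random sequence $x_1,\dots,x_t$ in $[n]$, let $\mathcal F_k$ be
generated by $x_1,\dots,x_k$, and put $L_k=\min_{i\ge k}x_i$ and
$R_k=\max_{i\ge k}x_i$. For $k<t$, define
\[
  p_k^+=\Pr(L_{k+1}>x_k\mid\mathcal F_k),\qquad
  p_k^-=\Pr(R_{k+1}<x_k\mid\mathcal F_k),\qquad
  p_k=\min\{p_k^+,p_k^-\}.
\]
The next lemma is a form of \cite[Eq.~(1)]{zou}. We include the short proof.

\begin{lemma}\label{lem:records}
If $\E\sum_{k<t}p_k\le V$ for every random sequence in $[n]^t$, then
$\opt(n,t)\le2V+1$.
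\end{lemma}

\begin{proof}
A \emph{rule} assigns a sign to each prefix $(x_1,\dots,x_k)$. Its cost on
a sequence is the number of $k<t$ that receive a plus and have
$L_{k+1}>x_k$, or receive a minus and have $R_{k+1}<x_k$. Against any known
distribution, some rule has expected cost at most $V$. By finite minimax,
some random rule has expected cost at most $V$ on every sequence. Choosing
its more likely sign at each prefix gives a deterministic rule of cost at
most $2V$. Let the labeler follow this rule and erase every sign it can.
If the pointer stops early, pad the sequence by repeating its last request.
The cost then counts every remaining sign except the last one written.
\end{proof}

\section{Overview of Theorem~\ref{thm:main}}

This section is informal and is not used in the proofs.
Section~\ref{sec:upper} gives the labeling bound, Section~\ref{sec:lower}
gives the pointer's strategy, and Section~\ref{sec:final} chooses the
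parameters.

\subsection{Overview of Section~\ref{sec:upper}}

The future minimum $L_k$ only moves right, so $\E\sum p_k\le n$. We want to
show that most of this sum comes from rounds where $p_k$ is not much larger
than $1/n$. To do so, we measure the progress of $L_k$ and $R_k$ with two
increasing functions $A^+$ and $A^-$. In each round we select, from a fixed
family, the pair maximizing $\E[A^+(L_k)-A^-(R_k)\mid\mathcal F_k]$. This
maximum is $O(n)$. In expectation it grows by about $p_k$ times the
geometric mean of the two slopes at $x_k$, or more. The task is to design
the family so that this mean is roughly at least $(np_k)^\beta$.

At each scale, $A^\pm$ contain two terms. The first, of size $\kappa$,
rewards a good estimate of the logarithmic derivative of the smoothed
conditional law. The second, of size $\beta$, converts the estimate into
slope. The first term has a cost of order $\kappa^2$ in the geometric mean,
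which we can afford if $\kappa^2\lesssim\beta$. The second distorts the
optimal estimate by $O(\beta/\kappa)$. Taking $\kappa\asymp\sqrt\beta$
loses $O(\beta^{3/2})$ per scale.

\subsection{Overview of Section~\ref{sec:lower}}

Give the edges between cells positive masses, and let $M(y)$ be the signed
mass between $y$ and the pointer. The pointer moves so that every $M(y)$ is
a martingale. Weight a sign at $y$ by $|M(y)|$. A sign then has weight zero
when the pointer returns to it, and either new sign gains the same expected
weight. For equal masses this is the simple random walk, which takes order
$n^2$ steps.

We speed up the walk by shifting a fraction of order $\sigma$ of the mass
of each block toward the pointer as it moves. The shifts accumulate like a
random walk, and we damp them to keep them of order $\sqrt\sigma$. Damping
breaks the martingale property by $O(\sigma^{3/2})$ per crossing. The
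labeler can exploit this only by placing signs unevenly within the block.
A square-function estimate shows that the resulting loss is quadratic in
$\sigma^{3/2}$, which is the source of the cube.

\section{A labeling bound for long games}\label{sec:upper}

This section proves the following product bound.

\begin{theorem}\label{thm:upper}
There are absolute constants $\beta_0,C>0$ such that, for all
$0<\beta\le\beta_0$, $n\ge2$ and $t\ge1$,
\[
  \opt(n,t)\le C\,n^{1-2\beta+C\beta^{3/2}}\,t^\beta .
\]
\end{theorem}

\subsection{Description of the potential}

\paragraph{Notation.}
Let $\theta=2/3$ and $r_j=n\theta^j$, and let $d$ be least with $r_d\le1$.
Thus $r_d>2/3$ and $d\lesssim\log n$. Let $K$ be the density of
$\sum_{i\ge0}\theta^iY_i$, where the $Y_i$ are independent with density
$\frac12e^{-|y|}$. Put $K_j(y)=K(y/r_j)/r_j$. Primes denote derivatives in
this section.

\begin{lemma}\label{lem:kernel}
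The density $K$ is smooth, even, and comparable to $e^{-|y|}$. Moreover,
$r_j|K_j'|\le K_j$, and for bounded measurable $f\ge0$,
\begin{gather}
  K_{j+1}=K_j-r_j^2K_j'',\label{eq:heat}\\
  K_{j+1}+r_j^2|K_j''|+r_j^3|K_j'''|\lesssim K_j,\qquad
  K_j*f\lesssim(K_{j+1}*f^2)^{1/2}.\label{eq:kernel}
\end{gather}
\end{lemma}

\begin{proof}
The characteristic function of $K$ is
$\prod_{i\ge0}(1+\theta^{2i}\omega^2)^{-1}$, which gives smoothness and
\eqref{eq:heat}. With $Z=\sum_{i\ge1}\theta^iY_i$, we have
$K(y)=\frac12\E e^{-|y-Z|}$ and
$\E e^{|Z|}\le\prod_{i\ge1}(1-\theta^i)^{-1}<\infty$. Hence $|K'|\le K$ and
$K\asymp e^{-|y|}$, so $K_{j+1}\lesssim K_j$. The higher derivatives are
bounded using \eqref{eq:heat} and its derivative. The last inequality is
Cauchy--Schwarz, since
$\int K_j^2/K_{j+1}\lesssim\int e^{-|y|/2}\,dy$.
\end{proof}

\begin{definition}\label{def:plan}
Fix $0<\beta\le\kappa\le1$. A \emph{plan} is a list $(u_j,v_j)_{0\le j<d}$
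of measurable functions on $\mathbb R$ with $u_j^2\le v_j\le1$. It
determines the functions
\begin{gather*}
  S_j=-2r_jK_j'*u_j-K_j*v_j,\qquad
  \Gamma_j=-(K_j+K_{j+1})*u_j,\qquad
  s_j^\pm=\pm\kappa S_j+\beta\Gamma_j,\\
  e_j=(K_{j+1}*v_j)^{1/2},\qquad e_d=0,\qquad
  E_j=\sum_{i\le j}\theta^{j-i}e_i^2 .
\end{gather*}
Its \emph{weights} $W_j^\pm$, for $0\le j\le d$, and its \emph{rulers}
$A^\pm$ are
\[
  W_j^\pm=\exp\sum_{i<j}\Bigl(r_i(s_i^\pm)'-\frac\beta3E_i\Bigr),\qquad
  A^\pm(y)=y+\sum_{j<d}r_jW_j^\pm(y)s_j^\pm(y).
\]
\end{definition}

For probability measures $\mu^+,\mu^-$ on $[n]$, define the potential
\begin{equation}\label{eq:potential}
  \Psi(\mu^+,\mu^-)
  =\max_{\text{plans}}\Bigl(\int A^+\,d\mu^+-\int A^-\,d\mu^-\Bigr).
\end{equation}
The maximum is attained. Indeed, the plans form a convex weak-$*$ compact
subset of $(L^\infty)^{2d}$. The objective is a smooth function of the
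finitely many numbers $s_j^\pm(y)$ and $\log W_j^\pm(y)$ with $y\in[n]$.
Each of these is a linear functional of the plan with an integrable kernel.

Given a plan and $\mu^\pm$, define the weighted measure, its smoothing, and
its \emph{score} by
\[
  m_j=W_j^+\mu^++W_j^-\mu^-,\qquad \rho_j=K_j*m_j,\qquad
  g_j=r_j\rho_j'/\rho_j\in[-1,1].
\]

\subsection{Parameters and the density lemma}

\begin{lemma}\label{lem:density}
There are absolute constants $C_0,\kappa_0>0$ such that the following hold
when $0<\kappa\le\kappa_0$ and $\beta=C_0\kappa^2$.
\begin{enumerate}
\item For every plan, $A^+$ and $A^-$ are increasing,
$|A^\pm(x)-x|\le n$, and
\[
  A^+(x+1)-A^+(x)\ge\tfrac12W_d^+(x),\qquad
  A^-(x)-A^-(x-1)\ge\tfrac12W_d^-(x).
\]
\item For a plan attaining \eqref{eq:potential} and every $x\in[n]$,
\[
  \sqrt{W_d^+(x)W_d^-(x)}\ge\bigl(c\,n^{1-C\kappa}\,m_d(\{x\})\bigr)^\beta .
\]
\end{enumerate}
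\end{lemma}

\paragraph{Proof overview of Lemma~\ref{lem:density}.}
Lemma~\ref{lem:regular} shows that the weights vary slowly.
Lemma~\ref{lem:slopes} fixes $C_0$ and bounds the slopes of the rulers below
by the weights. Lemma~\ref{lem:score} shows that an optimal plan is close to
the scores. Item~2 then follows by summing over the scales.

\subsection{Lemmas in the proof of Lemma~\ref{lem:density}}

We omit the superscript $\pm$ from statements that hold for both signs.
Note that $e_j\le1$, $e_j^2\le E_j\le3$, and $\theta^{j-i}E_i\le E_j$ for
$i\le j$.

\begin{lemma}\label{lem:regular}
For every plan and all $0<\beta\le\kappa\le1$,
\begin{gather*}
  |s_j|+r_j|s_j'|+r_j^2|s_j''|\lesssim\kappa e_j,\qquad
  |\log(W_{j+1}/W_j)|\lesssim\kappa\sqrt{E_j}\qquad(j<d),\\
  r_j|(\log W_j)'|\lesssim\kappa\sqrt{E_j}\qquad(j\le d).
\end{gather*}
\end{lemma}

\begin{proof}
Both $|u_j|$ and $v_j$ are at most $\sqrt{v_j}$. By Lemma~\ref{lem:kernel},
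the first expression is therefore
$O(\kappa K_j*\sqrt{v_j})=O(\kappa e_j)$. The second bound follows because
$\beta E_j\lesssim\kappa\sqrt{E_j}$. For the third,
$r_i|(e_i^2)'|\le\frac32e_i^2$ gives $r_i|E_i'|\le\frac32E_i$, and so
\[
  r_j|(\log W_j)'|
  \le\sum_{i<j}\theta^{j-i}\bigl(r_i^2|s_i''|+\beta E_i\bigr)
  \lesssim\kappa\sum_{i<j}\theta^{j-i}\sqrt{E_i}
  \le\kappa\sqrt{E_j}\sum_{i<j}\theta^{(j-i)/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:slopes}
There is an absolute constant $C_0$ such that, if $\beta=C_0\kappa^2$ and
$\kappa$ is sufficiently small, then $A'\ge W_d$ for every plan.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regular} and the inequality $e^z\le1+z+z^2$ for
$|z|\le1$,
\begin{align*}
  (r_jW_js_j)'&=W_j\bigl(r_js_j'+s_jr_j(\log W_j)'\bigr)
     \ge W_j\bigl(r_js_j'-C\kappa^2E_j\bigr),\\
  W_{j+1}-W_j&\le W_j\bigl(r_js_j'-\tfrac\beta3E_j+C\kappa^2E_j\bigr).
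\end{align*}
Here $C$ is the same for all $\beta\le\kappa$. Take $C_0=6C$, and take
$\kappa\le1/C_0$ so that $\beta\le\kappa$. Then
$(r_jW_js_j)'\ge W_{j+1}-W_j$. Sum over $j$ and use $W_0=1$.
\end{proof}

From now on, $\beta=C_0\kappa^2$ and $\kappa$ is sufficiently small.

\begin{lemma}\label{lem:score}
A plan attaining \eqref{eq:potential} satisfies
$|u_j-g_j|+|v_j-g_j^2|\lesssim\kappa$ almost everywhere, for each $j<d$.
\end{lemma}

\begin{proof}
Differentiate the objective in a direction $(\dot u,\dot v)$ that changes
only $(u_j,v_j)$. This does not change $W_l$ for $l\le j$, or $s_l$ for
$l\ne j$. There are three contributions.

Since $K_j'$ is odd, the change in $S_j$ contributes exactly
\[
  \kappa r_j\int\dot S_j\,dm_j
  =\kappa r_j\int\bigl(2g_j(z)\dot u(z)-\dot v(z)\bigr)\rho_j(z)\,dz .
\]
The change in $\Gamma_j$ contributes an integral of $\dot u$ against a
function of size $O(\beta r_j\rho_j)$, by \eqref{eq:kernel}.

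Finally, for $l>j$, the derivative of $\log W_l(y)$ is an integral of
$\dot u(z)$ and $\dot v(z)$ against kernels of size $O(\kappa K_j(y-z))$,
uniformly in $l$. This follows from \eqref{eq:kernel} and
$\sum_{i\ge j}\theta^{i-j}=3$. Also $|s_l|\lesssim\kappa$ and
$W_l\le e^{C\kappa(l-j)}W_j$. The changes in these weights therefore
contribute integrals of $\dot u$ and $\dot v$ against functions bounded by
\[
  C\kappa^2\rho_j\sum_{l>j}r_le^{C\kappa(l-j)}\lesssim\kappa^2r_j\rho_j .
\]

Altogether, the derivative is
\[
  \kappa r_j\int\bigl((2g_j+\delta_1)\dot u-(1+\delta_2)\dot v\bigr)\rho_j\,dz
\]
for functions $\delta_1,\delta_2=O(\kappa)$ that do not depend on the
direction. By optimality, it is nonpositive in every direction toward
another plan. Hence, for almost every $z$, the point $(u_j(z),v_j(z))$
maximizes $(2g_j+\delta_1)u-(1+\delta_2)v$ over $u^2\le v\le1$. The unique
maximizer has $v=u^2$, with $u$ the point of $[-1,1]$ nearest to
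$(g_j+\delta_1/2)/(1+\delta_2)$. Since $|g_j|\le1$, the lemma follows.
\end{proof}

\subsection{Completing the labeling bound}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
By Lemma~\ref{lem:regular},
$|A(x)-x|\le C\kappa\sum_jn\theta^je^{C\kappa j}\le n$ and
$|(\log W_d)'|\lesssim\kappa$. Together with Lemma~\ref{lem:slopes}, this
proves item~1.

For item~2, use $m_{j+1}\le e^{C\kappa}m_j$ and \eqref{eq:heat} to get
\[
  \rho_{j+1}\le e^{C\kappa}(\rho_j-r_j^2\rho_j'')
  =e^{C\kappa}\rho_j\,(1-r_jg_j'-g_j^2).
\]
Thus $\log\rho_{j+1}-\log\rho_j\le C\kappa-r_jg_j'-g_j^2$. Put
$\Lambda_j=K_j*\log\rho_j$. By \eqref{eq:heat},
$(K_{j+1}-K_j)*\log\rho_j=-r_jK_j'*g_j$. Consequently,
\begin{align*}
  \Lambda_{j+1}-\Lambda_j
  &=K_{j+1}*(\log\rho_{j+1}-\log\rho_j)-r_jK_j'*g_j\\
  &\le C\kappa-r_j(K_j+K_{j+1})'*g_j-K_{j+1}*g_j^2\\
  &\le C\kappa+r_j\Gamma_j'-e_j^2 .
\end{align*}
The last line uses Lemma~\ref{lem:score}, as the kernels have bounded $L^1$
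norms.

The function $\log\rho_j$ is $1/r_j$-Lipschitz, so
$|\Lambda_j-\log\rho_j|\le C$. Also $\rho_0\lesssim1/n$, because $m_0$ has
total mass $2$, and $\rho_d(x)\ge c\,m_d(\{x\})$. Since
$\sum_{j<d}E_j\le3\sum_{j<d}e_j^2$, we conclude that
\[
  \frac12\log\bigl(W_d^+(x)W_d^-(x)\bigr)
  \ge\beta\sum_{j<d}(r_j\Gamma_j'-e_j^2)(x)
  \ge\beta\bigl(\log(n\,m_d(\{x\}))-C-C\kappa d\bigr).
\]
This is item~2, because $d\lesssim\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\kappa=\sqrt{\beta/C_0}$ and fix a random sequence in $[n]^t$. Let
$\mu_k^+$ and $\mu_k^-$ be the conditional laws of $L_k$ and $R_k$ given
$\mathcal F_k$. Put $\Psi_k=\Psi(\mu_k^+,\mu_k^-)$, so that
$|\Psi_k|\le3n$. Choose an optimal plan for each prefix of length $k<t$,
and let $U_k=\sqrt{W_d^+(x_k)W_d^-(x_k)}$ for that plan.

The same plan is available at time $k+1$. If $L_{k+1}>x_k$ then $L_k=x_k$,
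and otherwise $L_k=L_{k+1}$. The symmetric statement holds for $R_k$. By
item~1 of Lemma~\ref{lem:density},
\begin{align*}
  \E[\Psi_{k+1}\mid\mathcal F_k]-\Psi_k
  &\ge\E\bigl[A^+(L_{k+1})-A^+(L_k)+A^-(R_k)-A^-(R_{k+1})
     \bigm|\mathcal F_k\bigr]\\
  &\ge\tfrac12\bigl(p_k^+W_d^+(x_k)+p_k^-W_d^-(x_k)\bigr)\ge p_kU_k .
\end{align*}
Hence $\E\sum_kp_kU_k\le6n$.

Since $\mu_k^\pm(\{x_k\})\ge p_k$, we also have $m_d(\{x_k\})\ge p_kU_k$.
Item~2 gives $U_k\ge(c\,n^{1-C\kappa}p_kU_k)^\beta$, and therefore
\[
  p_k\le(c\,n^{1-C\kappa})^{-\beta}(p_kU_k)^{1-\beta}.
\]
By H\"older's inequality,
\[
  \E\sum_{k<t}p_k\le(c\,n^{1-C\kappa})^{-\beta}\,t^\beta(6n)^{1-\beta}
  \lesssim n^{1-2\beta+C\kappa\beta}\,t^\beta .
\]
Lemma~\ref{lem:records} completes the proof.
\end{proof}

\section{A pointer faster than the simple random walk}\label{sec:lower}

This section proves the following guarantee for the pointer.

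\begin{theorem}\label{thm:lower}
There are absolute constants $\sigma_0,C>0$ with the following property.
Let $0<\sigma\le\sigma_0$ and $H\ge2$, let $d,t\ge1$ be integers, and let
$N$ be a positive multiple of $64^d$. Then
\[
  v:=\frac{\opt(N+1,t)}N+\frac{CH^2N^2e^{-\sigma d/100}}t
\]
satisfies
\[
  v+C\sqrt{\sigma^3d}\;e^{C\sigma^3d}\sqrt v\ge\frac12-\frac1H .
\]
\end{theorem}

\subsection{Description of the strategy}

\paragraph{Parameters.}
Put $B=64$, $k=N/B^d$, $\varepsilon=C_1\sigma$, and
$\lambda=6\varepsilon\sqrt\sigma$. The absolute constant $C_1$ is chosen in
Lemma~\ref{lem:time}. We then take $\sigma_0$ sufficiently small, so that in
particular $\varepsilon\le1$ and $\lambda^2\le1/8$. Up to the choice of
$C_1$, implied constants do not depend on it.

\paragraph{Blocks and masses.}
Number the cells $0,\dots,N$. A \emph{block of height $j$}, for
$0\le j\le d$, is an interval $[iB^j,(i+1)B^j]\subseteq[0,N]$. Blocks of
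height $0$ are \emph{edges}. Every other block is \emph{internal} and has
$B$ children.

Let $\psi:[0,1]\to[-\frac14,\frac14]$ be continuous, with $\psi(0)=0$,
slope $-1$ on $[\frac14,\frac34]$, and slope $+1$ elsewhere. Then
$\psi(1)=0$, $\int\psi=0$, and $\int\psi^2=1/48$. If $J$ is the $i$th child
of its parent, let $h_J\in\{-1,1\}$ be the slope of $\psi$ on
$[(i-1)/B,i/B]$.

Each internal block $I$ has a \emph{tilt} $\xi_I$. Blocks of height $d$
have mass $1/k$, and a child $J$ of $I$ has mass
\[
  \rho_J=\rho_I(1+\xi_Ih_J)/B .
\]
The children's masses sum to $\rho_I$ and are symmetric about the center of
$I$. Place the mass of each edge at its midpoint. By induction on height,
\begin{equation}\label{eq:center}
  \text{the center of mass of every block is its midpoint.}
\end{equation}
Add two \emph{outer edges} $[-1,0]$ and $[N,N+1]$, each of fixed mass $H$.

\paragraph{State.}
The state consists of a position $x$ and the tilts, all initially zero. The
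\emph{profile} $M(y)$ is the mass between $y$ and $x$, taken positive for
$y<x$ and negative for $y>x$. Let $q_I$ be the fraction of the mass of $I$
that lies left of $x$. For internal $I$, let $z_I$ be the average of $q_J$
over its children, so that
\begin{equation}\label{eq:qz}
  q_I=z_I+\xi_I\psi(z_I).
\end{equation}
Put $\phi_I=\psi(z_I)\one\{|\xi_I|\le\sqrt\sigma\}$. Unless $x$ is in the
interior of $I$, we have $q_I=z_I\in\{0,1\}$ and $\phi_I=0$.

\paragraph{One step.}
While $0\le x\le N$, the pointer does the following.
\begin{enumerate}
\item \emph{Request.} If cell $x$ is empty, request it.
\item \emph{Damping.} Let $\rho_*$ be the smaller of the masses of the two
edges at $x$. For each internal block $I$ with $x$ as an endpoint, in
increasing order of height, multiply $\xi_I$ by
$1-\varepsilon\rho_*/\rho_I$.
\item \emph{Move.} Move to $x-1$ or $x+1$. In increasing order of height,
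change the tilts so that
\begin{equation}\label{eq:update}
  \Delta\xi_I=-\sigma\phi_I\,\Delta q_I .
\end{equation}
Choose the direction at random, with the probabilities that make
$\E\,\Delta M(0)=0$.
\end{enumerate}
Here and below, $\Delta$ is the change during a move. Unless stated
otherwise, unmarked quantities are evaluated after damping and before the
move, and a tilde marks a value after the move. Expectations over one move
are conditional on the past. Let $T$ be the number of steps. Skipping
occupied cells, as in item~1, is also used in \cite{zou,noarov}.

\subsection{Lemmas for the proof of Theorem~\ref{thm:lower}}

We first check that the strategy is well defined.

\begin{lemma}\label{lem:basic}
The move is well defined, $|\xi_I|\le2\sqrt\sigma$ always holds, and
$\E T<\infty$. Moreover:
\begin{enumerate}
\item Damping a block changes no $q_J$ or $z_J$, and changes $M$ only in
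the interior of that block.
\item For internal $I$ we have $|\Delta q_I|\le1/32$. If the crossed edge
lies in the child $J$ of $I$, then
\begin{equation}\label{eq:dz}
  (1+\sigma\phi_I^2)\Delta q_I=(1+\tilde\xi_Ih_J)\Delta z_I .
\end{equation}
\item $\E\,\Delta M(y)=0$ for every cell $y$. If $x$ is in the interior of
$I$, then $|\E\,\Delta q_I|\le\sigma\,\E(\Delta q_I)^2$.
\item The number $p:=\E[\tilde M(x)_+]=\E[\tilde M(x)_-]$ lies in
$[\rho_*/3,2\rho_*]$. One step changes the mass of any block by a factor
$1+O(\sqrt\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Damping redistributes mass within a block that lies on one side of $x$.
This gives item~1.

Blocks that do not contain the crossed edge have $\Delta q=\Delta\xi=0$.
Suppose the edge lies in the child $J$ of $I$. Then
$\Delta z_I=\Delta q_J/B$, and $\psi$ has slope $h_J$ between $z_I$ and
$\tilde z_I$. Omitting subscripts, \eqref{eq:qz} gives
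$\Delta q=(1+\tilde\xi h)\Delta z+\psi(z)\Delta\xi$. With
\eqref{eq:update} and $\phi\psi(z)=\phi^2$, this gives \eqref{eq:dz} and the
unique solution
\[
  \Delta q=\frac{(1+\xi h)\Delta z}{1+\sigma\phi^2+\sigma\phi h\Delta z}.
\]
Thus $\Delta q_I$ has the sign of the move, and
$|\Delta q_I|\le|\Delta q_J|/32$. A move changes a tilt by at most $\sigma$,
and only if its magnitude is at most $\sqrt\sigma$, so the bound on the
tilts is preserved. The change $\Delta M(0)$ is $\pm H$ on an outer edge.
Otherwise it is $\Delta q_I/k$ for the block of height $d$ containing the
edge. It therefore has the sign of the move, and the required probabilities
exist. For fixed parameters they are bounded away from zero, so
$\E T<\infty$.

For item~3, we show by downward induction on height that $\E\,\Delta M=0$
at the endpoints of all blocks. At height $d$, the change equals
$\Delta M(0)$. Suppose the claim holds for an internal block $I=[a,b]$, so
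that $\E\,\Delta\rho=0$ for $\rho=M(a)-M(b)$. At the endpoints of its
children, $M$ takes the values
\[
  M(a)-\rho\,i/B-\rho\xi\,\psi(i/B),\qquad0\le i\le B .
\]
Since $\Delta(\rho\xi)=\xi\Delta\rho-\sigma\phi\tilde\rho\Delta q$, it
suffices to show that $\phi\,\E[\tilde\rho\Delta q]=0$. If $x$ is not
interior, then $\phi=0$. If it is, then $M(a)=\rho q$ before and after
either move. Hence $\tilde\rho\Delta q=\Delta M(a)-q\Delta\rho$, which has
mean zero.

In the interior case we thus have
$\rho\,\E\,\Delta q=-\E[\Delta\rho\,\Delta q]$. The tilt of the $i$th
ancestor of $I$ changes by at most $\frac\sigma4\,32^{-i}|\Delta q|$, so
$|\Delta\rho|\le\sigma\rho|\Delta q|$. This completes item~3.

For item~4, a damped block of height $j$ has $\rho_*/\rho_I\le32^{-j}$.
One step therefore changes a tilt at height $j$ by
$O(\sqrt\sigma\,32^{-j})$, which gives the claim about masses. Let $\rho_-$
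and $\rho_+$ be the masses of the crossed edge after a left and a right
move. Then $\tilde M(x)$ equals $-\rho_-$ or $\rho_+$ and has mean zero. So
$p=\rho_-\rho_+/(\rho_-+\rho_+)$, which lies between
$\frac12\min\{\rho_-,\rho_+\}$ and $\min\{\rho_-,\rho_+\}$.
\end{proof}

The next lemma shows that each scale shortens the walk. We write $\tot{Y}$
for the expectation of the sum of $Y$ over all steps.

\begin{lemma}\label{lem:time}
For a suitable absolute constant $C_1$, we have
$\E T\lesssim H^2N^2e^{-\sigma d/100}$.
\end{lemma}

\begin{proof}
Fix an internal block $I$, omit its subscript, and put
$Q=\tot{(\Delta q)^2}$. We will show that
\begin{equation}\label{eq:block}
  \tot{(\Delta z)^2}\le(1-\sigma/100)Q+1 .
\end{equation}
We repeatedly use a consequence of item~3 of Lemma~\ref{lem:basic}. If $Y$
is determined before the move and vanishes unless $x$ is interior to $I$,
then
\begin{equation}\label{eq:linear}
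  |\tot{Y\Delta q}|\le\sigma\,\|Y\|_\infty\,Q .
\end{equation}

\smallskip\noindent\emph{Step 1: the first-order saving.}
Let $\Phi(z)=\int_0^z\psi$ and $G=\xi\Phi(z)+\frac12(q-z)^2$. This quantity
vanishes unless $x$ is interior. It is therefore unaffected by damping, and
it is zero at the start and at the end. Thus $\tot{\Delta G}=0$. We have
$\Delta\Phi(z)=\psi(z)\Delta z+\frac12h(\Delta z)^2$. Using \eqref{eq:qz}
and \eqref{eq:update}, we obtain
\[
  \Delta G=\bigl(\xi\psi(z)-\sigma\phi\Phi(z)\bigr)\Delta q
  -\sigma\phi^2\Delta q\,\Delta z
  +\tfrac12\tilde\xi h(\Delta z)^2+\tfrac12(\Delta q-\Delta z)^2 .
\]
By \eqref{eq:dz}, $\Delta z=(1+O(|\xi|+\sigma))\Delta q$ and
$(1+2\tilde\xi h)(\Delta z)^2\le(1+\sigma\phi^2)^2(\Delta q)^2$. Hence
\[
  (\Delta z)^2+4\Delta G\le4\bigl(\xi\psi(z)-\sigma\phi\Phi(z)\bigr)\Delta q
  +\bigl(1-2\sigma\phi^2+C\xi^2+C\sigma^{3/2}\bigr)(\Delta q)^2 .
\]
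The definition of $\phi$ gives $\sigma\phi^2\ge\sigma\psi(z)^2-\xi^2$, and
$\psi(z)^2=\psi(q)^2+O(\sqrt\sigma)$. Summing over steps and applying
\eqref{eq:linear}, we get
\begin{equation}\label{eq:step1}
  \tot{(\Delta z)^2}\le(1+C\sigma^{3/2})Q
  -2\sigma\tot{\psi(q)^2(\Delta q)^2}+C\tot{\xi^2(\Delta q)^2}.
\end{equation}

\smallskip\noindent\emph{Step 2: the average of $\psi^2$.}
Define $f$ on $[0,1]$ by $f(0)=f'(0)=0$ and
$\frac12f''=\psi^2-\frac1{48}$. Then $f'(1)=0$, $|f'|\le1$, and $f''$ is
$1$-Lipschitz. Taylor's theorem and $|\Delta q|\le1/32$ give
\[
  \Delta f(q)\le f'(q)\Delta q
  +\bigl(\psi(q)^2-\tfrac1{48}+\tfrac1{192}\bigr)(\Delta q)^2 .
\]
Since $\tot{\Delta f(q)}\ge-1$, \eqref{eq:linear} yields
\begin{equation}\label{eq:step2}
  \tot{\psi(q)^2(\Delta q)^2}\ge(\tfrac1{64}-\sigma)Q-1\ge Q/100-1 .
\end{equation}

\smallskip\noindent\emph{Step 3: the average of $\xi^2$.}
We have $\Delta(\xi^2)=-2\sigma\xi\phi\Delta q+\sigma^2\phi^2(\Delta q)^2$,
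so \eqref{eq:linear} gives $\tot{\Delta(\xi^2)}\le\sigma^2Q$. As $\xi$
starts at zero, the expected total decrease of $\xi^2$ by damping is also at
most $\sigma^2Q$.

Let $\chi$ indicate that $x$ is an endpoint of $I$. At such a step, damping
decreases $\xi^2$ by at least $c\,\varepsilon\xi^2\rho_*/\rho$. Also
$|\Delta q|$ is either $0$ or $|\tilde M(x)|/\tilde\rho$, so
$\E|\Delta q|\lesssim\rho_*/\rho$ by item~4 of Lemma~\ref{lem:basic}.
Therefore
\[
  \tot{\chi\xi^2|\Delta q|}\lesssim\sigma^2Q/\varepsilon=\sigma Q/C_1 .
\]
Now put $F=\xi^2q(1-q)$. As with $G$, we have $\tot{\Delta F}=0$. Moreover,
\[
  \Delta F=\bigl(\xi^2(1-2q)-2\sigma\xi\phi\,q(1-q)\bigr)\Delta q
  -\bigl(\xi^2+O(\sigma^{3/2})\bigr)(\Delta q)^2 .
\]
We bound the linear term by \eqref{eq:linear} when $x$ is interior, and by
$\xi^2|\Delta q|$ when $x$ is an endpoint. This gives
\begin{equation}\label{eq:step3}
  \tot{\xi^2(\Delta q)^2}\lesssim(\sigma/C_1+\sigma^{3/2})Q .
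\end{equation}
Substitute \eqref{eq:step2} and \eqref{eq:step3} into \eqref{eq:step1}.
Choosing $C_1$ large and then $\sigma_0$ small proves \eqref{eq:block}.

\smallskip\noindent\emph{Step 4: summing over heights.}
Let $Q_j$ be the sum of $\tot{(\Delta q_I)^2}$ over blocks of height $j$.
Every step but the last crosses a block of height $0$, so $\E T=Q_0+1$.
The martingale $M(0)$ is bounded by $H+1$, so $Q_d\le k^2(H+1)^2$. A move
changes $q_J$ for at most one child $J$ of each block. With
$R=B^2(1-\sigma/100)$, \eqref{eq:block} thus gives
\[
  Q_{j-1}\le RQ_j+B^2\cdot kB^{d-j}.
\]
Since $R\ge2B$, iteration gives
$Q_0\lesssim k^2H^2R^d\le H^2N^2e^{-\sigma d/100}$.
\end{proof}

To pay for damping, we give extra weight to sets of signs that are unevenly
spread. Fix $S\subseteq\{0,\dots,N\}$. For an edge $e=[y,y+1]$, put
$m_e=D_e=\one_S(y)$. For an internal block $I$ with children $J$, put
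\[
  s_I=\sum_Jm_J,\qquad
  D_I=\sum_J|m_J-s_I/B|+2\max_JD_J,\qquad
  m_I=s_I+\lambda D_I .
\]
Define
\[
  w_S(y)=\one_S(y)
  +\lambda\sum_{\substack{I\text{ internal}\\ \max I=y}}D_I .
\]
Note that $w_S(y)$ depends only on $S\cap[0,y]$.

\begin{lemma}\label{lem:weights}
For every $S$, the following hold.
\begin{enumerate}
\item If $I=[a,b]$ is internal and $a\le y<b$, then
$P_I(y):=\one_S(a)+\sum_{a<i\le y}w_S(i)$ satisfies
\[
  \Bigl|P_I(y)-s_I\,\frac{y+\frac12-a}{b-a}\Bigr|\le D_I .
\]
\item $\sum_yw_S(y)\le|S|+3\lambda\sqrt d\,e^{4\lambda^2d}\sqrt{N|S|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, induct on height, defining $P_J$ for edges by the same formula.
Let $J_1,\dots,J_B$ be the children of $I$. Suppose $y+\frac12$ lies in
$J=J_i$, at a fraction $\tau$ of its length. Then
$P_I(y)=\sum_{l<i}m_{J_l}+P_J(y)$. We have $|P_J(y)-\tau m_J|\le2D_J$. This
is immediate if $J$ is an edge, and follows from the inductive hypothesis
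and $\lambda\le1$ otherwise. Replacing each $m_{J_l}$ by $s_I/B$ costs at
most $\sum_l|m_{J_l}-s_I/B|$, which proves the claim.

For item~2, put $\delta=\sum_J|m_J-s_I/B|$. Then
$s_I^2+\delta^2\le B\sum_Jm_J^2$ and $D_I^2\le2\delta^2+8\sum_JD_J^2$.
Using $2\lambda s_ID_I\le8\lambda^2s_I^2+D_I^2/8$ and $\lambda^2\le1/8$, we
get
\[
  m_I^2+\tfrac14D_I^2\le(1+8\lambda^2)s_I^2+\tfrac12D_I^2
  \le B(1+8\lambda^2)\sum_J\bigl(m_J^2+\tfrac18D_J^2\bigr).
\]
Let $X_j$ and $Y_j$ be the sums of $B^{-j}(m_I^2+D_I^2/8)$ and
$B^{-j}D_I^2/8$ over blocks of height $j$. We have shown that
$X_j+Y_j\le(1+8\lambda^2)X_{j-1}$. Since $X_0\le\frac98|S|$, it follows that
$\sum_{j\ge1}Y_j\le\frac98e^{8\lambda^2d}|S|$. The internal blocks have
total length $Nd$, so Cauchy--Schwarz gives
\[
  \sum_{I\text{ internal}}D_I\le\Bigl(Nd\cdot8\sum_{j\ge1}Y_j\Bigr)^{1/2}
  \le3\sqrt d\,e^{4\lambda^2d}\sqrt{N|S|}.\qedhere
\]
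\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix a deterministic optimal labeler for $N+1$ cells and $t$ rounds, and
extend it arbitrarily beyond round $t$. Run the strategy until the walk
leaves the board.

Maintain two sets $S^+,S^-$, initially empty. After the request phase at
$x$, intersect $S^+$ with $[0,x)$ and $S^-$ with $(x,N]$. Then add $x$ to
the set matching the sign now in that cell. By induction, all cells of
$S^+$ hold pluses and all cells of $S^-$ hold minuses. Define
\[
  \Pi^+=\sum_{y=0}^Nw_{S^+}(y)\,M(y)_+ .
\]
Define $\Pi^-$ from $S^-$ and $M(y)_-$ by the mirror-image construction.

\smallskip\noindent\emph{The potential increases.}
We follow $\Pi^+$ through one step, with $D_I$ computed from $S^+$. The
request phase does not change $\Pi^+$, since it preserves $S^+\cap[0,x)$
and $M(y)_+=0$ for $y\ge x$.

Damping affects $\Pi^+$ only through blocks $I=[a,x]$. Let $\delta_y$ be the
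change in the mass of the edge $[y,y+1]$ when $I$ is damped. By
\eqref{eq:center} and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:moments}
  \sum_y\delta_y=0,\qquad\sum_yy\,\delta_y=0,\qquad
  \sum_y|\delta_y|\le2\varepsilon\sqrt\sigma\,\rho_*\le\lambda p .
\end{equation}
For $a<i<x$, the value $M(i)$ changes by $\sum_{y\ge i}\delta_y$. Thus
$\Pi^+$ changes by $\sum_y\delta_yP_I(y)$. By \eqref{eq:moments}, we may
subtract any affine function from $P_I$ in this sum.
Lemma~\ref{lem:weights} then shows that $\Pi^+$ decreases by at most
$\lambda pD_I$.

During the move, $M(y)$ does not take the opposite sign for any $y\ne x$,
so $\E\,\Delta(M(y)_+)=0$. Hence
\[
  \E\,\Delta\Pi^+=p\,w_{S^+}(x)
  =p\,\one_{S^+}(x)
  +\lambda p\sum_{\substack{I\text{ internal}\\ \max I=x}}D_I .
\]
The last term pays for the damping. The same argument applies to $\Pi^-$,
and $x$ belongs to one of the two sets. Each step therefore increases
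$\Pi^++\Pi^-$ by at least $p$ in expectation, whichever sign is at $x$.

\smallskip\noindent\emph{The total increase.}
By \eqref{eq:moments}, damping preserves $\sum_{y=0}^N|M(y)|$. A move
increases this sum by $2p$ in expectation. It is at most $N+1$ at the start
and at least $H(N+1)$ at the end. Thus $\tot{p}\ge(H-1)N/2$.

\smallskip\noindent\emph{Counting signs.}
Let $Z=|S^+|+|S^-|$ at the end. At that time $|M(y)|\le H+1$ on all cells,
and one of $\Pi^+,\Pi^-$ is zero. Lemma~\ref{lem:weights} and Jensen's
inequality give
\[
  \frac{\E Z}N+3\lambda\sqrt d\,e^{4\lambda^2d}\sqrt{\frac{\E Z}N}
  \ge\frac{H-1}{2(H+1)}\ge\frac12-\frac1H .
\]
If $T\le t$, the play is legal in the $t$-round game, so
$Z\le\opt(N+1,t)$. In all cases $Z\le2N$. By Markov's inequality,
$\E Z\le\opt(N+1,t)+2N\,\E T/t$. The theorem follows from
Lemma~\ref{lem:time} and $\lambda=6C_1\sigma^{3/2}$.
\end{proof}

\section{Choice of parameters and the main theorems}\label{sec:final}

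\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $0\le\eta\le2$. The upper bound is trivial for $\eta=0$.
Otherwise, Theorem~\ref{thm:upper} gives
$\opt(n,t)\le Cn^{1-\beta\eta+C\beta^{3/2}}$. Take $\beta=c\eta^2$, with $c$
so small that $\beta\le\beta_0$ and $C\beta^{3/2}\le\beta\eta/2$.

For the lower bound, apply Theorem~\ref{thm:lower} with $H=4$. It gives
$v\ge c_2e^{-C_2\sigma^3d}$ for absolute constants $c_2,C_2>0$. Decrease
$\sigma_0$ so that $C_2\sigma_0^2\le1/200$. Then there is an absolute
constant $C_3\ge2$ such that
\begin{equation}\label{eq:final}
  t\ge(C_3N)^2e^{-\sigma d/200}
  \quad\Longrightarrow\quad
  \opt(N+1,t)\ge\tfrac12c_2Ne^{-C_2\sigma^3d}.
\end{equation}
Since $\opt(n,t)\ge1$, we may assume that $n$ is large and $\eta$ is below
a small absolute constant; the other cases follow by adjusting $c$ and $C$.
Let $N=64^d$ be the largest power of $64$ with $C_3N\le n$, and set
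$\sigma=200(1+\eta\log n)/d$. Then $d\asymp\log n$ and
$\sigma\le\sigma_0$, and the hypothesis of \eqref{eq:final} holds. Finally,
$N\ge cn$ and $\sigma^3d\lesssim1+\eta^3\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fill}]
Suppose $t=n^{2-\eta}\le n^2$ and $\opt(n,t)\ge\gamma n$.
Theorem~\ref{thm:main} gives $\eta^3\log n=O_\gamma(1)$, so
$\log(n^2/t)=O_\gamma(\log^{2/3}n)$.

Conversely, fix $\gamma_1\in(\gamma,1/2)$. Let
$d=\lfloor\frac12\log_{64}n\rfloor$, and let $N$ be the largest multiple of
$64^d$ below $n$, so that $N\ge n-\sqrt n$. Set $\sigma=(a/d)^{1/3}$, which
is at most $\sigma_0$ for large $n$. If $H$ is large and $a>0$ is small,
both depending only on $\gamma_1$, Theorem~\ref{thm:lower} forces
$v\ge\gamma_1$. For $t=\lceil n^2e^{-\sigma d/200}\rceil$, the second term
in the definition of $v$ tends to zero. Hence $\opt(n,t)\ge\gamma n$ for
large $n$. This proves the theorem, because $\sigma d=a^{1/3}d^{2/3}$.
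\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
The upper bound is Theorem~\ref{thm:upper}. If
$\opt(n,t)=O(n^\alpha t^\beta)$, then Theorem~\ref{thm:main} gives
$\alpha+\beta(2-\eta)\ge1-C\eta^3$ for every $\eta\in[0,2]$. Taking
$\eta=\sqrt{\beta/(2C)}$ yields $\alpha\ge1-2\beta+c\beta^{3/2}$.
\end{proof}

\end{document}
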